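# Index, parity and the Nash equilibria that absolutely expedient algorithms can learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of learning automata plays a finite game, each automaton seeing only its own action and payoff. Call a Nash equilibrium learnable if some smooth absolutely expedient algorithms, which may depend on the game, make it asymptotically stable for the ODE of the team. We prove that in almost every $N$-person game, an equilibrium at which $\nu$ players randomise, one of them over at least $2\nu-1$ actions, is learnable if and only if its index is $+1$ and its face has even dimension. For two players we classify all regular mixed equilibria: such an equilibrium is learnable if and only if it has index $+1$, it uses at least three actions of each player, and the game on its support is not a weighted potential game. In contrast, any fixed team of real analytic absolutely expedient algorithms has, in almost every game, no asymptotically stable mixed equilibrium.

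**Keywords.** Mixed Nash equilibria; absolute expediency; learning automata; index.

## 1. Introduction

An algorithm is absolutely expedient if it raises the expected payoff of its user at every step in every stationary environment [13, 1, 2]. Phansalkar, Sastry and Thathachar [15] studied games in which each player uses such an algorithm. They proved that strict equilibria are asymptotically stable for the associated ordinary differential equation (ODE). They asked whether mixed equilibria can be attractors too [15, Remark 4.2], and suggested that the team might be unable to converge to an interior point.

Later work supports this suggestion. The Jacobian at an interior equilibrium has trace zero, so it cannot be a stable matrix. Conservation of volume excludes asymptotic stability for the replicator equation, which is the ODE of the $L_{R-I}$ algorithm [11], and for follow-the-regularised-leader dynamics [6]. So and Ma [17] review these obstructions and study a weaker kind of stability instead. Toonsi and Shamma [19] obtain asymptotic stability by giving the players extra state variables. See also the impossibility theorem of [8].

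A second line of work lets the dynamics use the whole strategy profile. There, index $+1$ is necessary for stability [3]. Hofbauer [10] stated a converse for generic two-person games, and Du [4] proved it for symmetric ones.

We keep the information structure of [15]: the only state of a player is his own mixed strategy. The question then has two readings, with opposite answers.

If the algorithms may be chosen for the game, mixed equilibria can be attractors, through nonlinear terms alone. Theorem 4.1 says exactly which regular equilibria with two randomising players can be. Theorem 4.2 gives the answer for almost every $N$-person game, provided one support is large enough. The index is then one of exactly two obstructions, the other being the parity of the dimension. These results are local. They allow algorithms more general than those of [15], but for constant-sum games we meet all the restrictions imposed there.

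If real analytic algorithms are fixed first, then almost no game has an asymptotically stable mixed equilibrium (Theorem 4.3). This holds whether or not the flow conserves a volume.

Section 2 sets up the game and §3 the algorithms. The theorems are proved in §4, and §5 describes what remains open.

## 2. Problem formulation

Player $i$, $1\le i\le N$, has finitely many actions and receives a random payoff in $[0,1]$. We identify a game with its array of mean payoffs, and "almost every" refers to Lebesgue measure. Let $\mathbf K$ be the set of mixed strategy profiles $P=(p_1,\dots,p_N)$. Let $h_i(P)$ be the vector of expected payoffs to the actions of player $i$. It does not depend on $p_i$.

Fix a Nash equilibrium $P^*$. Let $X_i$ be the space of vectors that sum to zero and vanish outside the support of $p_i^*$, and put

$$n_i=\dim X_i,\qquad D=\sum_i n_i,\qquad \nu=\#\{i:n_i>0\}.$$

Thus player $i$ uses $n_i+1$ actions. We call $P^*$ *mixed* if $\nu>0$. The *face* of $P^*$ consists of the profiles $P^*+x$ with $x_i\in X_i$, and has dimension $D$. Let $\bar h_i(x)$ be the orthogonal projection of $h_i(P^*+x)$ on $X_i$. Then

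$$\bar h(x)=Hx+O(|x|^2),$$

where the matrix $H=(H_{ij})$ has zero diagonal blocks.

DEFINITION 2.1

*The equilibrium is **regular** if $\det H\ne0$ and every unused action earns strictly less than the used ones. Its **index** is then the sign of $\det(-H)$, taken as $+1$ if $D=0$.*

This is the usual index [16]. In almost every game all equilibria are regular [7]. Regularity forces $2n_i\le D$ for all $i$. Hence $\nu\neq1$, and if $\nu=2$ the two supports have equal size.

*Lemma* 2.1. *Fix a face, and a null set $\mathcal B$ of pairs $(P,H)$, with $P$ in the relative interior of the face and $H$ having zero diagonal blocks. Almost every game has no equilibrium whose pair lies in $\mathcal B$.*

*Proof.* Allow arbitrary real payoffs. Consider the pairs $(P,\text{game})$ for which every player is indifferent among the actions he uses at $P$. This imposes $D$ independent linear conditions on the game. The pairs therefore form a vector bundle with the same dimension as the space of games.

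On each fibre the map to $H$ is linear and onto, as the payoffs $\sum_jx_i^\top H_{ij}x_j$ show. So the preimage of $\mathcal B$ is null, and so is its image under the smooth projection to games. ■

## 3. Learning automata

An automaton with action probability vector $p$ draws an action $j$, receives $r\in[0,1]$, and moves to

$$p+b\,[\,r\,u_j(p)+(1-r)\,v_j(p)\,].\tag{1}$$

The functions $u_j,v_j$ are smooth, and (1) must be a probability vector for all sufficiently small $b>0$.

DEFINITION 3.1

*The algorithm is **absolutely expedient** if (1) strictly increases the expectation of $p\cdot h$ whenever the vector $h$ of mean payoffs is not constant on the support of $p$.*

Smooth algorithms satisfying (18)–(21) of [15] have this property. As in [2], we do not require that a reward lower the probability of every other action.

We call a matrix $L$ *positive definite* if $v^\top Lv>0$ for $v\neq0$; it need not be symmetric. The first lemma is essentially known [1, 2].

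*Lemma* 3.1. *The mean increment of an absolutely expedient algorithm is $bL(p)h$. The **gain** $L(p)$ has zero row and column sums, vanishes outside the support of $p$, and is positive definite on the zero-sum vectors with that support.*

*Proof.* The mean increment has the form $b(Lh+c)$, and its components sum to zero. For interior $p$, take $h=t\mathbf 1+\varepsilon w$ with $0<t<1$. Then
$$\varepsilon w^\top(tL\mathbf 1+c)+\varepsilon^2w^\top Lw\ge0$$
for all $w$ and all small $\varepsilon$. Hence $c=L\mathbf 1=0$, and this extends to all $p$ by continuity.

If $p_s=0$, column $s$ vanishes because action $s$ is never drawn. Row $s$ vanishes because $(Lh)_s$ is nonnegative on the cube and zero at its centre. Definiteness is now Definition 3.1. ■

Conversely, the gain can be prescribed near any one point.

*Lemma* 3.2. *Let $X$ be the space of zero-sum vectors on the support of $p^*$. Let $\tilde L:X\to\operatorname{End}X$ be polynomial, with $\tilde L(0)$ positive definite. There is an absolutely expedient algorithm, with $u_j$ polynomial and $v_j=0$, such that:*

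1. *$L(p^*+x)=\tilde L(x)+O(|x|^5)$ on $X$.*
2. *$(L(p)h)_s/p_s$ is a polynomial. At $p^*$, for $h$ constant on the support, it equals $\delta(h_s-p^*\cdot h)$ with $\delta>0$.*

*Suppose also that $\tilde L$ is symmetric and that $\tilde L(0)$, as a matrix indexed by the support, has negative off-diagonal entries. Then a small positive multiple of the algorithm has the form (9) of [15], with nonnegative coefficients satisfying (10), (13) and (17) there.*

*Proof.* Let $R(p)=\operatorname{diag}p-pp^\top$ be the gain of $L_{R-I}$. Choose $\delta>0$ so that $\tilde L(0)-\delta R(p^*)$ is positive definite on $X$. Let $E_0(x)$ be the Taylor polynomial of degree four of $R^{-1}(\tilde L-\delta R)R^{-1}$, where $R=R(p^*+x)|_X$. Let $\Pi$ be the projection on $X$ that kills $p^*$ and the unit vectors of unused actions. Put

$$E=\Pi^\top E_0(\Pi p)\Pi,\qquad \rho=\delta+C|p-p^*|^6,\qquad u_j=(\rho I+RE)(e_j-p).$$

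Since $Re_j=p_j(e_j-p)$, the gain is $L=\rho R+RER$. This gives 1 and 2. The components of $u_j$ sum to zero and the $s$th is at least $-C'p_s$, so small steps stay in the simplex.

The matrix $E(p^*)$ has positive semidefinite symmetric part, and $|Rh|^2\le h^\top Rh$. Hence, for large $C$, we have $h^\top Lh\ge\frac\delta2h^\top Rh$ on the whole simplex. This proves absolute expediency.

For $s\ne j$, the $s$th component of $u_j$ is $-p_sc_{sj}$, where $c_{sj}=\rho-(e_s-p)^\top E(e_j-p)$. Under the extra hypothesis, $c_{sj}=c_{js}$ and $c_{sj}(p^*)>0$. For large $C$ it follows that $c_{sj}>0$ everywhere. In the notation of [15], $\alpha_{js}=p_sc_{sj}$ and $\beta_{js}=0$. ■

## 4. Algorithm and analysis

Let every player use an absolutely expedient algorithm. As in [15, Theorem 4.1], the ODE of the team is

$$\dot p_i=L_i(p_i)h_i(P).\tag{2}$$

With symmetric gains these are the positive definite dynamics of [12]. Faces are invariant, and on the face of $P^*$ the equation reads $\dot x_i=L_i\bar h_i(x)$.

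DEFINITION 4.1

*An equilibrium is **learnable** if it is asymptotically stable in $\mathbf K$ under (2) for some team of absolutely expedient algorithms.*

Regular pure equilibria are strict, and hence learnable [15].

*Lemma* 4.1. *A learnable regular equilibrium has index $+1$ and even $D$.*

*Proof.* The Jacobian on the face is $LH$, where $L=\operatorname{diag}L_i(p_i^*)$. It is invertible and has trace zero. No eigenvalue has positive real part, so all lie in pairs $\pm i\omega$ with $\omega>0$. Thus $D$ is even and $\det LH>0$. Since $\det L>0$, the index is $+1$. ■

*Lemma* 4.2. *Let $P^*$ be regular, and let $\tilde L_i(x_i)$ be polynomial and positive definite at $0$. Let $W$ be a polynomial whose lowest term is a positive definite quadratic form. Suppose that, for some $c>0$, $\dot W\le-c|x|^6$ near $0$ along $\dot x_i=\tilde L_i(x_i)\bar h_i(x)$. Then $P^*$ is learnable by polynomial algorithms.*

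*Moreover, let these algorithms use steps $b_k$ with $\sum b_k=\infty$. The probability that $P(k)\to P^*$ tends to one as $|P(0)-P^*|+\sum b_k^2\to0$.*

*Proof.* Apply Lemma 3.2 to every player. On the face this changes $\dot W$ by $O(|x|^7)$. Off the face put $x_i=\Pi_ip_i$, and let $w$ be the total probability of the unused actions.

Near $P^*$, regularity and part 2 of that lemma give $\dot w\le-\gamma w$ with $\gamma>0$. Also $\dot x$ differs from its value on the face by $O(w)$. So $U=W(x)+w$ is positive definite near $P^*$, and

$$\dot U\le-\tfrac c2|x|^6+C|x|w-\gamma w\le-c'U^3 .$$

This proves asymptotic stability.

For the stochastic algorithm, Taylor's formula gives, near $P^*$,
$$\mathbb E[U_{k+1}\mid P(k)]\le U_k-c'b_kU_k^3+Cb_k^2 .$$
Stop the process when $U$ first reaches a small level $\eta$. Then $U_k+C\sum_{l\ge k}b_l^2$ is a nonnegative supermartingale, so the probability of stopping is at most $(U_0+C\sum b_l^2)/\eta$. On the complementary event, almost surely $U_k$ converges and $\sum b_kU_k^3<\infty$. Hence $U_k\to0$. ■

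We shall construct $W$ by averaging. Vector fields act on functions as derivations. Let

$$\xi_1=\sum_{j=1}^n\omega_j(y_j\partial_{x_j}-x_j\partial_{y_j}),\qquad I_j=\tfrac12(x_j^2+y_j^2).$$

The $(x_j,y_j)$-plane is *mode* $j$, and $\langle f\rangle$ is the average of $f$ over independent rotations of the modes. The frequencies are *nonresonant to order $q$* if $k\cdot\omega\ne0$ for all integer vectors with $0<\sum|k_j|\le q$. In that case, for every homogeneous polynomial $f$ of degree at most $q$, there is a unique homogeneous $g$ of that degree with

$$\xi_1g=f-\langle f\rangle,\qquad\langle g\rangle=0.\tag{3}$$

For a homogeneous cubic vector field $\eta$ there are numbers $a_{jk}$ with

$$\langle\eta I_j\rangle=I_j\sum_ka_{jk}I_k,\qquad \langle\operatorname{div}\eta\rangle=\sum_k\Big(a_{kk}+\sum_ja_{jk}\Big)I_k .\tag{4}$$

The second formula is the divergence of the averaged field in action-angle coordinates.

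### 4.1 *Two randomising players*

Let $\nu=2$ and $n_1=n_2=n$, and write $A=H_{12}$, $B=H_{21}$. On the face, (2) is exactly

$$\dot x=L(x)Ay,\qquad \dot y=M(y)Bx.\tag{5}$$

The index is the sign of $\det(-AB)$. The game on the support is a weighted potential game precisely when $B$ is a positive multiple of $A^\top$.

**Theorem 4.1.** *A regular equilibrium with two randomising players is learnable if and only if $n\ge2$, its index is $+1$, and $B$ is not a positive multiple of $A^\top$. Polynomial algorithms then suffice.*

*If $n\geq2$ and $B$ is a negative multiple of $A^\top$, as in a constant-sum game, the algorithms can be chosen to satisfy all the conditions of [15], including (13) and (17).*

*Proof. Necessity.* The index condition is Lemma 4.1. If $n=1$, dividing (5) by $L(x)M(y)$ gives a divergence-free field, which has no asymptotically stable point. If $B=cA^\top$ with $c>0$, then $x^\top Ay$ is nondecreasing along (5). It takes positive values arbitrarily near $0$, so $0$ is not attracting.

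*The linear part.* We find symmetric positive definite $L_0,M_0$ such that $-L_0AM_0B$ has eigenvalues $\omega_j^2$, with the $\omega_j>0$ rationally independent. Put $C=-A^{-\top}B$. Then $\det C>0$ and
$$-L_0AM_0B=L_0(AM_0A^\top)C.$$

Sourour's theorem [18] states that a nonscalar invertible matrix over a field is a product of two matrices with arbitrarily prescribed eigenvalues in that field, provided the product of all these eigenvalues is its determinant. So if $C$ is not scalar, we can write $C=C_1C_2$, where $C_2$ has eigenvalues $\omega_j^2$ and $C_1$ has distinct positive eigenvalues. Diagonalising,
$$C_1^{-1}=Z\Lambda Z^{-1}=(ZZ^\top)(Z^{-\top}\Lambda Z^{-1}).$$
Take these two factors as $L_0$ and $AM_0A^\top$.

If $C$ is scalar, it is positive by hypothesis. Take $L_0=R(p_1^*)$, and let $M_0$ be a small symmetric perturbation of $R(p_2^*)$ that makes the frequencies independent. Both matrices then have negative off-diagonal entries.

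Put $\Omega=\operatorname{diag}\omega_j$. Taking the eigenvectors as the columns of $E$, we obtain invertible matrices $E,F$ with

$$L_0AF=E\Omega,\qquad M_0BE=-F\Omega.\tag{6}$$

Use their columns as bases for $x$ and $y$. For polynomial matrices $\Phi,\Psi$ vanishing at $0$, the gains
$$\tilde L=E(\Omega-\Phi(x))(AF)^{-1},\qquad \tilde M=-F(\Omega+\Psi(y))(BE)^{-1}$$
equal $L_0,M_0$ at the origin. They give

$$\dot x=(\Omega-\Phi(x))y,\qquad\dot y=-(\Omega+\Psi(y))x.\tag{7}$$

If $B=-cA^\top$, the eigenvectors are orthogonal for $L_0^{-1}$, and we scale them so that $L_0=E\Omega E^\top$. Then $(AF)^{-1}=E^\top$ and $-(BE)^{-1}=F^\top/c$. Symmetric $\Phi,\Psi$ therefore give symmetric gains, and the last part of Lemma 3.2 applies.

*The nonlinear part.* Write $k=j+1$ modulo $n$, so that $k\neq j$. Let $\Psi$ be diagonal, with $\Psi_{jj}=(\omega_k^2-4\omega_j^2)y_k$. Let $\Phi=\sum_j\Phi^j$, where $\Phi^j$ is supported on rows and columns $j,k$ and there equals

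$$\begin{pmatrix}(4\omega_j-\omega_k)x_j^2x_k+2\gamma\omega_jx_k^3&\omega_kx_j^3\\ \omega_kx_j^3&3\gamma\omega_kx_j^2x_k\end{pmatrix}.$$

The constant $\gamma$ is chosen below. Split (7) by degree as $\xi_1+\xi_2+\xi_4$, and put

$$V_2=\sum_jI_j,\qquad V_3=\sum_j\big[\omega_kx_kx_jy_j+\omega_jy_k(y_j^2-x_j^2)\big],\qquad \phi=\sum_j(x_j^4x_k+\gamma x_j^2x_k^3).$$

Direct differentiation, using $\Phi x=\Omega\nabla\phi$, gives

$$\xi_1V_3+\xi_2V_2=0,\qquad \xi_1\phi+\xi_4V_2=0,\qquad\xi_2\phi=0 .$$

Both $\xi_1$ and $\xi_2$ reverse parity in $x$, and a polynomial odd in $x$ has average zero. Since $V_3$ is even in $x$, (3) successively gives $V_4,V_5,V_6$, even in $x$, with $\xi_1V_{l+1}+\xi_2V_l=0$. Choose $G_6$ with $\xi_1G_6=\langle\xi_4V_3\rangle-\xi_4V_3$. Then $W=V_2+\dots+V_6+\phi+G_6$ satisfies

$$\dot W=\langle\xi_4V_3\rangle+O(|(x,y)|^7).$$

It remains to compute this average. The $j$th summand of $V_3$ and the vector field $(\Phi^jy)\cdot\partial_x$ both change sign when mode $j+1$ is negated. Both are unchanged when any other mode is negated. So only terms with the same $j$ contribute. The part of such a term that is even in every variable is

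$$\omega_k^2x_j^4y_j^2+\omega_k(4\omega_j-\omega_k)x_j^2y_j^2x_k^2-2\omega_j\omega_kx_j^4y_k^2+2\gamma\omega_j\omega_kx_k^4y_j^2 .$$

In one mode, $\langle x^2\rangle=I$, $\langle x^4\rangle=3I^2/2$, $\langle x^2y^2\rangle=I^2/2$ and $\langle x^4y^2\rangle=I^3/2$. Therefore

$$\langle\xi_4V_3\rangle=-\sum_j\omega_kI_j\Big[\tfrac12\omega_kI_j^2-(\omega_j+\tfrac12\omega_k)I_jI_k+3\gamma\omega_jI_k^2\Big].$$

For large $\gamma$ this is at most $-\frac14\sum_j\omega_k^2I_j^3$. Lemma 4.2 completes the proof. ■

### 4.2 *Any number of players*

For $\nu\ge3$ we add modes one at a time, each much slower than the last. Separating time scales along a chain of principal minors goes back to Fisher and Fuller [5]. Here the eigenvalues have to stay on the imaginary axis, and the damping comes from cubic terms.

We use only bases in which each vector belongs to one $X_i$. A change of basis replaces $H$ by $g^\top Hg$ and $L$ by $g^{-1}Lg^{-\top}$, and so preserves definiteness of the gains.

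Arrange a basis in consecutive pairs. If $U'$ is the span of a pair and $U$ is the span of the preceding vectors, the *Schur complement* of the pair is

$$S=H_{U'U'}-H_{U'U}H_{UU}^{-1}H_{UU'}.$$

The pair is *good* if $\det S>0$ and one of the following holds:

- Both vectors belong to one player, and $S\ne S^\top$.
- They belong to different players, and $S_{11}S_{22}<0$.

Call $H$ *generic* if, in some basis, its entries outside the diagonal blocks are algebraically independent over $\mathbb Q$. The same is then true in almost every basis, since a nonzero rational polynomial in the entries of $g^\top Hg$ is a polynomial in $g$ that does not vanish at $g=I$.

*Lemma* 4.3. *Let $H$ be generic, with $\nu\ge3$, $D$ even, $\det H>0$ and $\max n_i\ge2\nu-2$. There is a basis, arranged in pairs, such that the first pair belongs to two players and has positive determinant, the second pair belongs to a third player, and every pair after the first is good.*

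*Proof.* The requirements are open, so after each choice we may perturb the basis to restore algebraic independence. We use three facts.

(a) By the Frobenius–König theorem, a minor of order $k$ is nonzero if and only if, for each player, his number of rows plus his number of columns is at most $k$.

(b) Distinct nonzero minors are unequal, even up to sign. If a pair belongs to one player and its Schur complement is invertible, then $S_{12}$ and $S_{21}$ are distinct minors divided by $\det H_{UU}$, and are nonzero by (a). So $S\ne S^\top$ automatically.

(c) If $Y+Y^\top$ is positive semidefinite, then $\det Y\ge0$ and $\ker Y=\ker Y^\top$. In particular, the row and column spaces of $Y$ agree.

*Step 1: removing pairs from the end.* Suppose that $n_j\ge3$, and that the inequalities $2n_i\le D$ all remain true when $n_j$ and $D$ are reduced by two. Let $Z$ be a $3\times3$ principal submatrix of $H^{-1}$ belonging to player $j$. By Jacobi's identity and (a), the entries of $\operatorname{adj}Z$ are, up to sign, distinct nonzero minors of $H$ divided by $\det H$. So $\operatorname{adj}Z$ is not symmetric.

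The determinant of the form $Z$ on the plane $z^\perp$ has the sign of $z^\top(\operatorname{adj}Z)z$. Suppose this is never positive. Then (c) gives $-(\det Z)^2\ge0$, so $\operatorname{adj}Z$ has rank one. By (c) again it is symmetric, a contradiction.

Choose a plane with positive determinant, and let the last two dual basis vectors span it. The Schur complement of the last pair is the inverse of that block of $H^{-1}$, so the pair is good. The remaining principal submatrix is generic and has positive determinant.

Number the players so that $n_1$ is largest and $n_2\ge2$. This is possible because $\sum_{j\ge2}n_j\ge n_1\ge2\nu-2$. The excess $\sum_{j\ge2}n_j-n_1$ is even. While it is positive, $\sum_{j\ge2}n_j\ge2\nu$, so either $n_2\ge4$ or $n_j\ge3$ for some $j\ge3$. Remove a pair from that player, and repeat until the excess is zero.

If the dimensions are now $(n,n-1,1)$, keep removing pairs from the largest player, relabelling as needed, until they are $(3,2,1)$. Thus we may assume

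$$n_1=\sum_{j\ge2}n_j\ge3,\qquad n_2\ge2,$$

and that either $\sum_{j\ge3}n_j\ge2$ or the dimensions are $(3,2,1)$.

*Step 2: the first two pairs.* Take a basis vector $w$ of player 3, and let $U'$ be spanned by two basis vectors of player 2. For $v\in X_1$ put $U=\operatorname{span}(v,w)$. Consider

$$f_1=v^\top Hw,\quad f_2=w^\top Hv,\quad f_3=\det H_{UU'},\quad f_4=\det H_{U'U}.$$

These are linear in $v$, and by genericity any three are independent. The two leading minors are $-f_1f_2$ and $f_3f_4$. Choose $v$ with $f_1>0>f_2$, $f_3=0$ and $f_4\ne0$, and move it slightly so that $f_3f_4>0$.

*Step 3: the other pairs.* Suppose the chosen vectors comprise $u$ of player 1 and $u+2$ of the others. If $r\ge1$ vectors of the others remain, then $r+2$ vectors of player 1 remain.

Take a remaining vector $w$ of another player, leaving player 2 until last. Its owner has at most $u$ chosen vectors. On the remaining vectors of player 1 together with $w$, write the Schur complement as

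$$\begin{pmatrix}Z&f\\ g^\top&\sigma\end{pmatrix}.$$

By (a), $\sigma\neq0$. Also by (a), the column spaces of $f$, $Z$ and $(Z\ f)$ have dimensions 1, 2 and 3, and all their Plücker coordinates are nonzero. The same holds for $g$, $Z^\top$ and $(Z^\top\ g)$.

We need a vector $v$ at which both quadratic forms
$$\sigma v^\top Zv\qquad\text{and}\qquad (f\cdot v)(g\cdot v)-\sigma v^\top Zv$$
are negative, for then $(v,w)$ is good. Yuan's lemma [20] states that if two quadratic forms are never both negative, some convex combination of them is positive semidefinite. So if no such $v$ exists, there is a matrix
$$Y=tZ+sfg^\top,\qquad s\ge0,\quad (s,t)\ne(0,0),$$
with positive semidefinite symmetric part. By (c), one of the three column spaces above equals its transposed counterpart.

This cannot happen for a proper subspace. The equality is expressed by polynomial equations over $\mathbb Q$ in the entries of $H$, so it would hold for every matrix with independent entries. But doubling the row of $H$ belonging to one remaining vector of player 1 preserves independence, fixes the row space and moves the column space.

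Hence $r=1$, $s>0$ and $t\ne0$. The displayed block matrix is then the entire Schur complement, so its determinant $-g^\top(\operatorname{adj}Z)f$ is positive. It follows that
$$\det Y=st^2g^\top(\operatorname{adj}Z)f<0,$$
contrary to (c). So $v$ exists.

When $r=0$, two vectors of player 1 remain. They form a good pair by (b), since $\det H>0$. ■

Call a matrix $H$ with zero diagonal blocks *dampable* if there are block diagonal matrices $L$ and $Q(x)$, with $L$ positive definite and the $i$th block of $Q$ homogeneous quadratic in $x_i$, such that:

- **(D1)** $LH$ has eigenvalues $\lambda_j,\bar\lambda_j=\pm i\omega_j$, $1\le j\le n$, nonresonant to order four.
- **(D2)** The map $L\mapsto(\operatorname{Re}\lambda_2,\dots,\operatorname{Re}\lambda_n)$, on block diagonal matrices, is a submersion at $L$.
- **(D3)** Some positive definite quadratic first integral $V$ of $\dot x=LHx$ has $\langle\nabla V\cdot Q(x)Hx\rangle<0$ for $x\ne0$.

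*Lemma* 4.4. *Let $H$, with zero diagonal blocks, be defined on $U\oplus U'$, where $U'$ is spanned by a good pair. Then $H$ is dampable in each of the following cases:*

1. *$H_{UU}$ is dampable.*
2. *$U$ is spanned by one vector from each of two players, $\det H_{UU}>0$, and $U'$ belongs to a third player.*

*Proof.* In both cases $H_{UU}$ has a gain $L_U$ satisfying (D1) and (D2). In case 2 any positive diagonal matrix will do.

Choose a gain $L'$ on $U'$ with $\operatorname{tr}L'S=0$. For one player, add a suitable skew matrix to the identity, as in [4]. For two players, take $\operatorname{diag}(|S_{22}|,|S_{11}|)$. In either case $L'\mapsto\operatorname{tr}L'S$ is a nonzero functional on the admissible gains.

Let $(f,s)$ be coordinates on $U\oplus U'$, and put $z=f+H_{UU}^{-1}H_{UU'}s$. Then

$$Hx=(H_{UU}z,\ H_{U'U}z+Ss).$$

Take $L=\operatorname{diag}(L_U,\varepsilon L')$. At $\varepsilon=0$ the matrix $LH$, in the coordinates $(z,s)$, is $\operatorname{diag}(J,0)$, with $J=L_UH_{UU}$ invertible. So a linear change $(\hat z,\hat s)=(z,s)+O(\varepsilon)$, smooth in all parameters, brings $LH$ to

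$$\operatorname{diag}\big(J+O(\varepsilon),\ \varepsilon(L'S+O(\varepsilon))\big).$$

Consider $\operatorname{Re}\lambda_2,\dots,\operatorname{Re}\lambda_n$ for the first block, together with the trace of the second block divided by $\varepsilon$. At $\varepsilon=0$ these form a submersion in $(L_U,L')$. By the implicit function theorem, changes of order $\varepsilon$ in $L_U,L'$ make them all vanish. Then $\operatorname{Re}\lambda_1=0$ as well, because $\operatorname{tr}LH=0$. The new frequency is nonzero and of order $\varepsilon$. So (D1) and (D2) hold for small $\varepsilon>0$.

*Case 1.* We may assume $(L'S)_{11}\ne0$. This is automatic for two players, and is achieved by a change of basis for one. Put $Q'(s)=\pm s_1^2e_1e_1^\top L'$. Along $\dot s=L'Ss$, the field $Q'(s)Ss$ has divergence
$$\pm\big(2s_1\dot s_1+(L'S)_{11}s_1^2\big).$$
Choose the sign that makes its average negative. By (4), a positive definite quadratic first integral $V'$ then satisfies $\langle\nabla V'\cdot Q'Ss\rangle\le-c|s|^4$.

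Let $Q_U,V_U$ be given by (D3) for $H_{UU}$. Put

$$Q=\operatorname{diag}\big(Q_U(f),\varepsilon\kappa Q'(s)\big),\qquad V=V_U^\varepsilon(\hat z)+\varepsilon^{-1}V'^{\,\varepsilon}(\hat s),$$

where $V_U^\varepsilon,V'^{\,\varepsilon}$ are first integrals of the two blocks that tend to $V_U,V'$. For fixed $\kappa$, as $\varepsilon\to0$, the average in (D3) tends to

$$\Big\langle\nabla V_U(z)\cdot Q_U(f)H_{UU}z+\nabla V'(s)\cdot\big[\kappa Q'(s)(H_{U'U}z+Ss)+\Gamma Q_U(f)H_{UU}z\big]\Big\rangle .$$

Here $\Gamma$ comes from the first-order term of the coordinate change and does not depend on $\kappa$. Terms odd in $z$ average to zero. The limit is therefore at most

$$-c|z|^4+C|z|^2|s|^2-\kappa c|s|^4,$$

with $c>0$ and $C$ independent of $\kappa$. Choosing $\kappa$ large and then $\varepsilon$ small gives (D3).

*Case 2.* There is a fast mode 1 and a slow mode 2. The matrix $H_{U'U}$ is invertible because $S$ is.

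Project the orbits of each mode on the $s$-plane. Up to scale, as $\varepsilon\to0$, the slow orbits tend to the orbits of $L'S$, and the fast ones to the images of the orbits of $J$ under $L'H_{U'U}$. Changing the ratio of the two entries of $L_U$ changes the shape of the latter ellipses only. So we can fix $L_U$ and a small $\varepsilon$ for which the two modes project to nondegenerate ellipses $\mathcal E_1,\mathcal E_2$ that are not homothetic.

Only the third player will have a quadratic term in his gain. His linear velocity $\dot s$ does not depend on $s$. We may add to it any field $\eta$ that is quadratic in $s$ and linear in $\dot s$.

First take $\eta=\pm\det(s,\dot s)\,s$. Its divergence is $\pm3\det(s,\dot s)$, which has a constant nonzero sign on mode 2. By (4) we can arrange
$$\Delta:=2a_{22}+a_{12}<0.$$

Next add $\frac{d}{dt}c(s)$, where $c$ is a homogeneous cubic map of the plane. The divergence of this field is $\frac d{dt}\operatorname{div}c$, so $\Delta$ is unchanged.

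To find its effect on $a_{kk}$, use $s$ as the coordinate on mode $k$. There $\dot s=F_ks$ and $I_k=\frac12s^\top G_ks$, with $G_kF_k$ skew. Let $\Pi_k$ be the $(s,s)$ block, in the coordinates $(f,s)$, of the spectral projection on mode $k$. Integration by parts gives

$$\big\langle s^\top G_k\Pi_k\tfrac d{dt}c(s)\big\rangle=\big\langle s^\top G_kF_k\Pi_kc(s)\big\rangle .$$

By the divergence theorem, this is a positive multiple of the integral of $\operatorname{div}(F_k\Pi_kc)$ over the interior of $\mathcal E_k$.

Now $F_1\Pi_1+F_2\Pi_2$ is the $(s,s)$ block of $LH$, which is zero. Also $F_2\Pi_2$ is invertible, since $\Pi_2=I+O(\varepsilon)$. Hence $q=\operatorname{div}(F_2\Pi_2c)$ can be any quadratic form, and $a_{11},a_{22}$ change by nonzero multiples of its integrals over the two ellipses. These two functionals of $q$ are independent, because the ellipses are not homothetic.

Choose $q$ so that $a_{11}<0$ and $a_{22}=\Delta/4$. Then $a_{12}=\Delta/2<0$, and $V=\gamma I_1+I_2$ satisfies (D3) for large $\gamma$. ■

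**Theorem 4.2.** *The following holds in almost every $N$-person game. Let $P^*$ be an equilibrium at which $\nu$ players randomise and some player uses at least $2\nu-1$ actions. Then $P^*$ is learnable if and only if its index is $+1$ and $D$ is even. Polynomial algorithms then suffice.*

*Proof.* By [7] and Lemma 2.1, we may assume that every equilibrium is regular and has generic $H$. Necessity is Lemma 4.1. Sufficiency is known for $\nu=0$, and follows from Theorem 4.1 for $\nu=2$.

For $\nu\ge3$, take the basis of Lemma 4.3. Applying case 2 of Lemma 4.4 once and case 1 repeatedly shows that $H$ is dampable. With the gains $L+\kappa Q(x)$, the field on the face is

$$\xi_1+\xi_2+(\xi_3+\kappa QHx)+O(|x|^4),$$

where $\xi_1,\xi_2,\xi_3$ do not depend on $\kappa$. By (3), choose a cubic $V_3$ with $\xi_1V_3=-\xi_2V$. Then choose a quartic $V_4$ so that $W=V+V_3+V_4$ satisfies

$$\dot W=\kappa\langle\nabla V\cdot QHx\rangle+\langle\xi_3V+\xi_2V_3\rangle+O(|x|^5).$$

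For large $\kappa$ this is at most $-c|x|^4$ near $0$, and Lemma 4.2 applies. ■

*Remark* 4.1. Consider a completely mixed equilibrium of almost any three-person game. With five actions per player, it is learnable exactly when its index is $+1$. With six actions per player it is never learnable.

### 4.3 *Algorithms fixed in advance*

The difficult case is $\nu=2$, where imaginary eigenvalues persist under perturbation of the game. For (5) define

$$S_x(v,w)=(\partial_vL)(x)\,L(x)^{-1}w,\qquad \theta_x(w)=\operatorname{tr}\big(v\mapsto S_x(v,w)\big).$$

Define $T_y$ and $\theta'_y$ from $M$ in the same way. The divergence of (5) is

$$\theta_x(\dot x)+\theta'_y(\dot y).\tag{8}$$

Call a bilinear map $S$ *straight* if $S(v,v)$ is always a multiple of $v$. Call it *projective* if $S(v,w)=2\ell(v)w+\ell(w)v$ for some linear form $\ell$. Each condition defines a linear subspace.

*Lemma* 4.5. *Suppose that $S_x$ and $T_y$ are both straight everywhere, or that one of them is projective everywhere. Then the origin of (5) is not asymptotically stable.*

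*Proof.* If $S_x$ is straight, then $S_x(v,v)=\ell_x(v)v$ for a smooth one-form $\ell$. We show that $\ell$ is closed.

Restrict to an affine plane with basis $e_1,e_2$. Put $g_a=L^{-1}e_a$, $\nabla_a=\partial_a+\ell(e_a)$ and $\kappa=d\ell(e_1,e_2)$, so that $[\nabla_1,\nabla_2]=\kappa$. Straightness says
$$\nabla_1g_1=\nabla_2g_2=0,\qquad r:=\nabla_2g_1=-\nabla_1g_2 .$$
Hence $\nabla_ar=\kappa g_a$. Commuting derivatives once more gives $3\kappa r=(\partial_1\kappa)g_2-(\partial_2\kappa)g_1$.

Where $\kappa\neq0$, put $\psi=\frac13\log|\kappa|$. Then $r=\psi_1g_2-\psi_2g_1$, with subscripts on $\psi$ denoting derivatives. The coefficient of $g_1$ in $\nabla_1r$ gives $\kappa=\psi_1\psi_2-\psi_{12}$. The coefficient of $g_2$ in $\nabla_2r$ gives $\kappa=\psi_{12}-\psi_1\psi_2$. So $\kappa=0$ everywhere.

Polarising the identity for $S_x(v,v)$ and taking a trace gives $\theta+d\log\det L=(n+1)\ell$. Thus $\theta$ is exact. If both tensors are straight, (8) is the time derivative of a function $F$. The flow then preserves the measure $e^{-F}dx\,dy$, which excludes asymptotic stability.

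Now let $n\geq2$, and let $S$ be projective with form $\ell$. Since $S$ is straight, $\ell$ is closed. Equality of the mixed partial derivatives of $L$ gives
$$v\otimes(\partial_u\ell+\ell(u)\ell)=u\otimes(\partial_v\ell+\ell(v)\ell).$$
Hence $\partial_u\ell=-\ell(u)\ell$, which means that $\ell=d\log\sigma$ for an affine function $\sigma=1+c\cdot x$. The linear equation $\partial_vL=S_x(v,\cdot)L$ then has the solution
$$L(x)=\sigma^2(I+xc^\top)L(0).$$
In the coordinate $z=x/\sigma$, (5) becomes

$$\dot z=\sigma L(0)Ay,\qquad\dot y=\sigma M(y)Bz.$$

After division by $\sigma$, the reflection $z\mapsto-z$ reverses time. The origin cannot be asymptotically stable in both directions of time. ■

Suppose now that (6) holds for $L_0=L(0)$ and $M_0=M(0)$, with rationally independent $\omega_j$. Write $S^a_{bc}$ and $T^a_{bc}$ for the components of $S_0$ and $T_0$ in the bases $E$ and $F$.

For any $q\geq3$, a polynomial change of coordinates tangent to the identity brings (5) to the Poincaré–Dulac normal form

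$$\dot\zeta_j=\zeta_j\big(i\omega_j+\chi_j(I)\big)+O(|\zeta|^{q+1}),\qquad I_j=\tfrac12|\zeta_j|^2.\tag{9}$$

The $\chi_j$ are polynomials vanishing at $0$, whose linear parts do not depend on $q$. Define the matrix $a$ by $2\operatorname{Re}\chi_j=(aI)_j+O(|I|^2)$.

*Lemma* 4.6. *We have*

$$a_{11}=\sum_{l\ne1}\frac{\omega_1^2\omega_l}{2(4\omega_1^2-\omega_l^2)}\Big[T^l_{11}(S^1_{l1}-2S^1_{1l})-S^l_{11}(T^1_{l1}-2T^1_{1l})\Big],\tag{10}$$

*and likewise for each $a_{kk}$. If all the $a_{kk}$ are nonzero, the origin is unstable.*

*Proof.* The quadratic part of (5) is $\xi_S+\xi_T$, where
$$\xi_S=S_0(x,\Omega y)\cdot\partial_x,\qquad \xi_T=-T_0(y,\Omega x)\cdot\partial_y.$$
Solve $\xi_1W_S=-\xi_SI_1$ and $\xi_1W_T=-\xi_TI_1$. If $\xi_3$ is the cubic part of (5), then
$$I_1(aI)_1=\langle\xi_3I_1+(\xi_S+\xi_T)(W_S+W_T)\rangle .$$
Terms odd in $x$ or in $y$ average to zero. This leaves $\langle\xi_TW_S+\xi_SW_T\rangle$, which we evaluate on mode 1.

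Put $s=x_1y_1$. For $l\ne1$,
$$\omega_lx_1^2y_l=\xi_1(x_1^2x_l)-2\omega_1x_ls,\qquad \xi_1(x_l\,\xi_1s-\omega_ly_ls)=(\omega_l^2-4\omega_1^2)x_ls .$$
Hence on mode 1,
$$\partial_{y_l}W_S=\frac{\omega_1\omega_l(S^1_{l1}-2S^1_{1l})}{\omega_l^2-4\omega_1^2}\,s .$$
The restriction of $W_S$ to mode 1 is $-S^1_{11}x_1^3/3$, so $\partial_{y_1}W_S=0$ there. Since $\langle s^2\rangle=I_1^2/2$, we obtain the first half of (10). Exchanging the players and reversing time gives the second half.

By (8), the divergence is a time derivative, plus a term bilinear in $x$ and $y$, plus terms of order three. A change of coordinates adds only another time derivative. So the quadratic part of the divergence of (9) has average zero, and (4) gives

$$a_{kk}+\sum_ja_{jk}=0\quad\text{for all }k.\tag{11}$$

We next find a probability vector $u$ and a number $g>0$ with $(au)_j=g$ on the support of $u$. If some $a_{kk}>0$, take $u=e_k$. Otherwise take a symmetric Nash equilibrium $u$ of the symmetric game with matrix $a$, and let $g$ be its payoff. By (11),
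$$ng\ge\sum_j(au)_j=-\sum_ka_{kk}u_k>0 .$$

That such a growing ray forces instability is due to Molchanov [14]; we include the argument. Drop the remainder in (9) and restrict $I$ to the support of $u$. Put $I=\rho v$ with $\sum v_j=1$, and $d\tau=\rho\,dt$. The resulting smooth system has a rest point at $(\rho,v)=(0,u)$, where $d\rho$ is a left eigenvector with eigenvalue $g$. Its unstable manifold therefore meets $\rho>0$. This gives a solution $\bar\zeta$ of the truncated equation with $|\bar\zeta(t)|^2\sim2/(g|t|)$ as $t\to-\infty$.

Let $\zeta$ solve (9) with $\zeta(-t_1)=\bar\zeta(-t_1)$, and put $e=|\zeta-\bar\zeta|$. The linear part of (9) preserves norms. So, for $t_0$ large, while $t\le-t_0$ and $e\le|\bar\zeta|/2$,
$$\dot e\le Ce/|t|+C_q|t|^{-(q+1)/2}.$$
Here $t_0$ may depend on $q$, but $C$ does not. Fix $q>2C+3$. Gronwall's inequality gives $e\le C_q/|t|$, which is less than $|\bar\zeta|/2$ if $t_0$ is large enough. Thus $|\zeta(-t_0)|\ge|\bar\zeta(-t_0)|/2$ for every $t_1>t_0$, although $\zeta(-t_1)\to0$ as $t_1\to\infty$. ■

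**Theorem 4.3.** *Fix a team of real analytic absolutely expedient algorithms. In almost every game, no mixed equilibrium is asymptotically stable under (2).*

*Proof.* Fix a face. By Lemma 2.1, it suffices to exclude asymptotic stability for almost every pair $(P^*,H)$. We may assume regularity.

If $\nu\ge3$, then $\operatorname{tr}(LH)^3$ is a nonzero polynomial in $H$, as one sees by keeping only $H_{12},H_{23},H_{31}$. It vanishes when the spectrum is imaginary. Since $\operatorname{tr}LH=0$, almost every $H$ gives an eigenvalue with positive real part.

Let $\nu=2$, and suppose Lemma 4.5 does not apply. After exchanging the players if necessary, $S$ is not everywhere projective and $T$ is not everywhere straight. By analyticity, at almost every $P^*$ the tensor $S_0$ is not projective and $T_0$ is not straight. Fix such a point.

There is a basis $F$ with $T^2_{11}\ne0$. There is also a basis $E$ with $S^1_{21}-2S^1_{12}\ne0$. Otherwise $S_0(v,w)-2S_0(w,v)$ would always be a multiple of $v$, say $m(w)v$. This would give $-3S_0(v,w)=2m(v)w+m(w)v$, making $S_0$ projective.

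Multiply the second column of $E$ by $\tau$. In the term $l=2$ of (10), the two products scale as $\tau$ and $1/\tau$. The other terms are unchanged. So $a_{11}$, and by symmetry every $a_{kk}$, is a nonzero rational function of $(E,F,\omega)$.

By (6), these parameters map submersively onto the pairs $(A,B)$ for which $L_0AM_0B$ has distinct negative eigenvalues. Whether some $a_{kk}$ vanishes depends only on $(A,B)$. Hence almost every such pair has independent frequencies and all $a_{kk}\ne0$, and is unstable by Lemma 4.6. Almost every other pair is linearly unstable. Fubini's theorem completes the proof. ■

## 5. Discussion

Absolute expediency does not prevent a team from converging to a mixed equilibrium. By Theorem 4.1, this is so even under the strongest conditions of [15], for any regular equilibrium of a two-person constant-sum game that uses at least three actions per player. By Lemma 4.2, the stochastic algorithms themselves then converge with high probability, from nearby states and with suitably decreasing steps.

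The zero trace leaves a different restriction. Every direction in the face must take part in an oscillation, so the face must have even dimension. In almost every game, and under the support hypothesis of Theorem 4.2, this and the index are the only obstructions. Theorem 4.3 shows the price: analytic algorithms achieve such stability only on a null set of games. In that sense the suggestion of [15] is correct.

Three questions remain open. The bound $2\nu-1$ is sharp for $\nu=2$, but we have not classified smaller supports when $\nu\ge3$. Beyond the last part of Theorem 4.1, we have not determined which equilibria remain learnable when the coefficients must be nonnegative as in [15]. Finally, we do not know whether Theorem 4.3 holds for algorithms that are smooth but not analytic.
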